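# How many members are too many? An all-or-nothing law for epistemic calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Epistemic calibration, introduced by Hoarau, requires a second-order classifier to be calibrated given its whole predictive distribution. Its failure is measured by the True Epistemic Calibration Error (TECE). In practice such a classifier is a fixed ensemble of $k$ members, and we ask how the TECE depends on $k$.

For ensembles with Gaussian logits whose inputs fill $d$ dimensions, with $d$ large, one member changes the answer. Up to $k=d$, the ensemble behaves as if it were redrawn at every test point. From $k=d+1$ on, its TECE is its entire excess Brier risk, so it is epistemically calibrated only if it is Bayes optimal. We compute this jump for Bayesian logistic regression and show that the binned estimator of the TECE misses it.

On arbitrary input spaces, the same collapse occurs as $k\to\infty$ whenever the inputs can be covered by $\exp(\kappa/t^2)$ balls of arbitrarily small radius $t$, with $\kappa<\pi^2/12$. This constant is optimal.

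## 1 Introduction

An ensemble returns a cloud of probabilities, and users need to know whether that cloud can be trusted. Classical calibration examines only its mean. Hoarau [1] proposed to condition on the whole cloud, defined the resulting error (the TECE), and gave a binned estimator (the EECE).

How demanding this criterion is depends on what the cloud reveals about the input. The cloud of a fixed ensemble has small irregularities, which are deterministic functions of the input and may identify it. On the other hand, the cloud does not record which member produced which value. Three lines of work bear on this tension.

*Decompositions of proper scores* split the excess risk into a calibration error and a grouping loss [2, 3]. Higher-order calibration gives access to the second term through repeated labels [4]. These works do not determine how much of the grouping loss a finite ensemble exposes.

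*Embedding theorems* show that $d+1$ generic measurements determine almost every point of a $d$-dimensional space [5]. For Gaussian linear measurements this survives the loss of their order [6]. These results do not say what fewer measurements reveal.

*Shuffled regression and broken samples* are the closest work. Lufkin, Wu and Xu [7] find the noise thresholds for recovering the order of $k$ linear measurements when $d=o(k)$. Li [8] proves low-degree lower bounds for detection. Gong, Wu and Xu [9] prove that detection is impossible above a noise variance of order $1/(d\log d)$, and obtain an all-or-nothing transition at that order in low dimension. These results concern linear measurements, and the information-theoretic lower bounds just quoted rely on noise. We borrow from this literature the Hermite and cycle expansions of the shuffled likelihood ratio; see [10, 11].

Ensemble members are noiseless and may be nonlinear. Our contributions are the following.

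- We prove that up to $d$ members with Gaussian logits reveal asymptotically nothing beyond fresh draws from the predictive distribution. This is the exact converse to the embedding bound $d+1$ (Theorem 1).
- Without any finite-dimensional assumption, we prove that large ensembles identify their input under an entropy condition with optimal constant $\pi^2/12$. Every Gaussian model with continuous members satisfies the condition (Theorem 2).
- For Bayesian logistic regression we compute the TECE, which jumps, and the limit of the EECE, which does not (Theorem 3).

Section 2 defines the errors of a finite ensemble. Section 3 states the general results, Section 4 treats logistic regression, and Section 5 concludes. Proofs are in Appendix A.

## 2 Epistemic Calibration & Finite Ensembles

### 2.1 Epistemic calibration

Let $X$ take values in a Polish space $\mathcal X$, let $Y\in\{0,1\}$, and put $p_x=P(Y=1\mid X=x)$. A second-order model $\Pi$ is a law on classifiers $h:\mathcal X\to[0,1]$. Write $\Pi(x)$ for the law of $h(x)$ and $\Delta(x)$ for its mean.

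For a law $Q$ of a pair $(\Psi,Y)$, where $\Psi$ is a distribution on $[0,1]$ with mean $\Delta_\Psi$, set
$$T(Q)=\mathbb E_Q\big[(P(Y=1\mid\Psi)-\Delta_\Psi)^2\big].$$

**Definition 1 (TECE).** $\mathrm{TECE}(\Pi)$ is the value of $T$ at the law of $(\Pi(X),Y)$. The model is *epistemically calibrated* if this value is zero.

This agrees with the definition in [1], by the bias–variance identity in the proof of Proposition 1 there.

### 2.2 Four errors of a finite ensemble

Let $H=(h_1,\dots,h_k)$ be i.i.d. draws from $\Pi$, independent of $(X,Y)$. The deployed model is
$$\Pi_H(x)=\frac1k\sum_{i=1}^k\delta_{h_i(x)},$$
with mean $\Delta_H(x)$. Its errors are computed conditionally on $H$.

Let $\mathrm{Br}_H=\mathbb E[(Y-\Delta_H(X))^2\mid H]$. For a statistic $V$, let $\mathcal R(V)=\mathbb E[\operatorname{Var}(Y\mid V,H)\mid H]$ be the least Brier risk attainable from $V$. Four choices of $V$ give four errors $\mathrm{Br}_H-\mathcal R(V)$.

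| Statistic $V$ | Error |
|---|---|
| the mean $\Delta_H(X)$ | squared classical calibration error, $\mathrm{TCE}_2$ |
| the cloud $\Pi_H(X)$ | $\mathrm{TECE}$ |
| the ordered vector $(h_i(X))_{i\le k}$ | $\mathrm{EECE}_\infty$ |
| the input $X$ | excess risk $\mathrm{ER}=\mathbb E[(p_X-\Delta_H(X))^2\mid H]$ |

The third error is the limit of Hoarau's estimator for fixed $H$. That estimator bins the ordered vectors and averages
$$\Big|\frac1k\sum_h(\mathrm{acc}-\mathrm{conf}_h)^2-\mathrm{trust}\Big|$$
over the bins, weighted by their frequencies. Here acc, $\mathrm{conf}_h$ and trust are the bin averages of $Y$, of $h(X)$ and of the ensemble variance. On a bin of diameter $\delta$, this expression is within $O(\delta)$ of the squared bin average of $Y-\Delta_H(X)$. Conditional expectations on partitions of vanishing mesh converge in $L^2$. The estimator therefore tends to $\mathrm{EECE}_\infty$ as the sample grows and then the bins shrink.

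Throughout, $\|\cdot\|$ is the total variation norm, normalized as an $L^1$ norm.

**Property 1.** We have $\mathrm{TCE}_2\le\mathrm{TECE}\le\mathrm{EECE}_\infty\le\mathrm{ER}$. Moreover, $T(Q)$ and $\mathbb E_Q\operatorname{Var}(Y\mid\Psi)$ are 1-Lipschitz functions of $Q$ for $\|\cdot\|$.

Indeed, each statistic is a function of the next. Also, $T(Q)$ is the supremum of $\mathbb E_Q[(Y-\Delta_\Psi)^2-(Y-a(\Psi))^2]$ over $[0,1]$-valued $a$, and $\mathbb E_Q\operatorname{Var}(Y\mid\Psi)$ is the infimum of $\mathbb E_Q(Y-a(\Psi))^2$.

### 2.3 Gaussian second-order models

**Definition 2 (Gaussian model).** The model $\Pi$ is *Gaussian* if $h=\sigma\circ f$, where $\sigma$ is the logistic function and
$$f(x)=m(x)+s(x)g(x),\qquad g(x)=\langle w,\psi(x)\rangle .$$
Here $w$ has i.i.d. standard normal coordinates, $m$ and $s>0$ are Borel, and $\psi$ is a Borel map into the unit sphere of $\ell^2$. We write $\rho(x,x')=\langle\psi(x),\psi(x')\rangle$ and assume $|\rho(x,x')|<1$ for $x\ne x'$.

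Gaussian logits arise from Gaussian process approximations and from Laplace or Gaussian variational posteriors on a linear layer. The distribution $\Pi(x)$ carries only the two numbers $m(x)$ and $s(x)$.

## 3 An All-or-Nothing Law

Let $Q_H$ be the law of $(\Pi_H(X),Y)$ given $H$, and let $\bar Q_k=\mathbb EQ_H$. Under $\bar Q_k$ the ensemble is redrawn at every test point, so the cloud is only a noisy view of $\Pi(X)$.

### 3.1 The critical ensemble size

Take $\mathcal X=\mathbb R^d$ with $d\ge2$. Let $X'$ be an independent copy of $X$, and fix $A\ge1$.

- **(C1)** For all $r,t>0$,
$$P(|\rho(X,X')|>r)\le Ae^{-dr^2/A},\qquad P(1-\rho(X,X')^2\le t^2)\le(At)^d .$$
- **(C2)** $P\big(|m(X)|+s(X)+1/s(X)>d^A\big)\le A/d$.
- **(C3)** The paths of $f$ are $C^2$. At each $x$, the partial derivatives of orders one and two have second moments at most $e^{Ad}$, and $\operatorname{Cov}\nabla f(x)\succeq e^{-Ad}I$. The measures $P(X\in\cdot\,,Y=y)$ have $C^1$ densities $\pi_y$ with $\int|\nabla\pi_y|\le e^{Ad}$.

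Condition (C1) says that the inputs fill $d$ dimensions, as seen by the model. Condition (C3) is used only when $k=d$. For smaller $k$, the mean $m$ and the ground truth need no smoothness.

**Theorem 1.** *Let $\Pi$ be a Gaussian model on $\mathbb R^d$.*

*(i) Assume (C1), (C2) and $k\le d$. If $k=d$, assume also (C3). Then, with $C$ depending only on $A$,*
$$\mathbb E\|Q_H-\bar Q_k\|\le C\Big(\frac{\log d}{d}\Big)^{1/4}.$$
*If moreover $\eta(\Psi)=P(Y=1\mid\Pi(X)=\Psi)$ is $L_0$-Lipschitz for the Wasserstein distance $W_1$, then*
$$\mathbb E\,|\mathrm{TECE}(\Pi_H)-\mathrm{TECE}(\Pi)|\le C\Big(\frac{\log d}{d}\Big)^{1/4}+\frac{L_0+1}{\sqrt k}.$$

*(ii) If $f$ has locally Lipschitz paths and $k\ge d+1$, then $\mathrm{TECE}(\Pi_H)=\mathrm{ER}(\Pi_H)$ almost surely.*

Part (ii) is a standard dimension count in the spirit of [5, 6]. The new statement is (i): there is no intermediate regime, even at $k=d$, where the ordered outputs of linear members already determine the input.

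### 3.2 Large ensembles on arbitrary input spaces

In infinite dimension the count above is unavailable. The next quantity takes its place.

**Definition 3 (Entropy index).** Call $\kappa>0$ *admissible* if, for every $\varepsilon>0$, there are at most countably many closed balls in $\ell^2$, with radii $t_n>0$, whose union contains $\psi(X)$ with probability at least $1-\varepsilon$ and which satisfy
$$\sum_n e^{-\kappa/t_n^2}\le\varepsilon .$$
The *entropy index* $\kappa^*$ is the infimum of the admissible values.

If $\psi(\mathcal X)$ can be covered by $N(t)$ balls of radius $t$, then $\kappa^*\le\liminf_{t\to0}t^2\log N(t)$.

**Theorem 2.**

*(i) If a Gaussian model has $\kappa^*<\pi^2/12$, then for every ground truth*
$$\mathrm{TECE}(\Pi_H)\longrightarrow\mathbb E(p_X-\Delta(X))^2\quad\text{in }L^1\text{ as }k\to\infty .$$
*This holds in particular whenever $f$ has continuous paths.*

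*(ii) For every $\kappa_0>\pi^2/12$ and $\delta>0$, there are a data distribution and an epistemically calibrated Gaussian model with $\kappa^*\le\kappa_0$ such that*
$$\mathbb E(p_X-\Delta(X))^2=\frac14,\qquad \mathbb E\,\mathrm{TECE}(\Pi_H)\le\delta+\frac1{4k}\quad\text{for every }k.$$

The constant has a simple origin. The $j$-th Hermite coefficient of the cloud's fluctuation becomes a Gaussian process with covariance $\rho^j$. Together, these coefficients carry
$$-\frac12\sum_{j\ge1}\log\big(1-(1-t^2)^j\big)\sim\frac{\pi^2}{12\,t^2}$$
nats at resolution $t$. The proof compares this with the entropy of the cover.

## 4 Bayesian Logistic Regression

We consider a $d$-dimensional version of the toy problem in [1]. The label is fair and $X=(2Y-1)\mu+G$, with $G\sim\mathcal N(0,I_d)$. Put $\bar x=(x,1)$ and
$$f(x)=\langle W,\bar x\rangle,\qquad W\sim\mathcal N\big((\theta,\theta_0),\Sigma\big).$$
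For a fixed $K$, assume that $|\mu|,|\theta|,|\theta|^{-1},|\theta_0|\le K$ and that the eigenvalues of $d\Sigma$ lie in $[1/K,K]$.

Let $\mathcal B(u)$ be the least Brier risk for a fair label observed through $\mathcal N(\pm\sqrt u,1)$. This function is continuous and strictly decreasing. Set
$$a=\frac{\langle\mu,\theta\rangle^2}{|\theta|^2},\qquad b=|\mu|^2,\qquad \mathrm{Br}=\mathbb E(Y-\Delta(X))^2 .$$
Thus $a$ is the signal captured by the fitted direction, and $b$ is the total signal.

**Theorem 3.** *This model satisfies (C1)–(C3), with $A$ depending only on $K$. As $d,k\to\infty$,*
$$\mathrm{TECE}(\Pi_H)=o_P(1)+\begin{cases}\mathrm{Br}-\mathcal B(a),&k\le d,\\ \mathrm{Br}-\mathcal B(b),&k\ge d+1.\end{cases}$$
*For $k\le d$, we also have $\mathrm{TECE}(\Pi_H)-\mathrm{TCE}_2(\Pi_H)=o_P(1)$. If $\Sigma$ is a multiple of the identity, then*
$$\mathrm{EECE}_\infty=\mathrm{Br}-\mathcal B\big(a+(b-a)\min\{k/d,1\}\big)+o_P(1).$$

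Up to $d$ members, epistemic and classical calibration therefore coincide asymptotically. The next member raises the TECE by $\mathcal B(a)-\mathcal B(b)$, an amount that does not involve the posterior covariance. When $k$ is proportional to $d$, $k\le d$, and $b-a$ stays away from zero, the limit of the EECE exceeds the TECE by a nonvanishing amount.

This example also yields nonlinear models satisfying (C1). If $\rho$ satisfies it, so does $\sum_{j\ge1}c_j\rho^j$ for any nonnegative weights summing to one, since its absolute value is at most $|\rho|$.

## 5 Discussion & Conclusion

The meaning of epistemic calibration depends on the ensemble size. Under the hypotheses of Theorem 1, an ensemble with $1\ll k\le d$ inherits the TECE of the model it was drawn from. With one member more than $d$, epistemic calibration means Bayes optimality. For a Gaussian logistic model on a planar dataset, three members already suffice. Comparisons between methods should therefore report both the ensemble size and the input dimension.

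The results have limits. They assume independent members with Gaussian logits, so they do not cover dropout or random forests. The identification statements use exact outputs and do not provide an efficient estimator. Theorem 2(ii) shows that the constant cannot be raised, but does not assert that every model above it escapes the collapse. The case $\kappa^*=\pi^2/12$ remains open.

## Appendix A. Proofs

### A.1 The shuffled Gaussian kernel

Let $\gamma_k$ be the standard Gaussian measure on $\mathbb R^k$, and let $e_j$ be the orthonormal Hermite polynomials. For $|r|<1$, a standard Gaussian pair with correlation $r$ has the following density with respect to $\gamma_2$ (Mehler's formula):
$$\ell_r(u,v)=\frac1{\sqrt{1-r^2}}\exp\Big(\frac{r(u+v)^2}{4(1+r)}-\frac{r(u-v)^2}{4(1-r)}\Big)=\sum_{j\ge0}r^je_j(u)e_j(v).\tag{1}$$
For $u,v\in\mathbb R^k$, define
$$L_r(u,v)=\frac1{k!}\sum_{\pi\in S_k}\prod_i\ell_r(u_i,v_{\pi(i)}),\qquad D_r(u)=L_r(u,u),\qquad \Phi_k(r)=\prod_{j=1}^k\frac1{1-r^j}.$$

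For an integer partition $\lambda$ with at most $k$ parts, padded with zeros, let $e_\lambda$ be the symmetrization of $\prod_ie_{\lambda_i}(u_i)$, normalized in $L^2(\gamma_k)$. These functions are orthonormal, and symmetrizing (1) gives
$$L_r(u,v)=\sum_\lambda r^{|\lambda|}e_\lambda(u)e_\lambda(v).\tag{2}$$

For $0\le r<1$, the inequality $1-r^n\ge nr^{n-1}(1-r)$ gives
$$\log\Phi_\infty(r)=\sum_{n\ge1}\frac{r^n}{n(1-r^n)}\le\frac{\pi^2}6\frac r{1-r},\qquad (1-r)\log\Phi_\infty(r)\xrightarrow[r\to1]{}\frac{\pi^2}6,\tag{3}$$
where the limit follows by dominated convergence.

**Lemma 1.** *Let $U\sim\gamma_k$.*

*(a) For $0\le r<1$, $D_r\ge1$ is nondecreasing in $r$ and $\mathbb ED_r(U)=\Phi_k(r)$. For $|r|<1$,*
$$|L_r(u,v)-1|\le\tfrac12(D_{|r|}(u)-1)+\tfrac12(D_{|r|}(v)-1).$$

*(b) If $k\le d$, $0\le r<1$ and $t=\sqrt{1-r^2}$, then*
$$\widetilde\Phi(r):=\mathbb E\big[D_r(U)\mathbf 1\{|U|^2\le4d\}\big]\le e^{3d}\Big(1+\frac1{dt}\Big)^k .$$

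*Proof.* Part (a) follows from (2), since $\Phi_k$ is the generating function of partitions with at most $k$ parts.

For (b), bound the indicator by $e^{2d}\prod_ie^{-u_i^2/2}$. Let $P_r(u,\cdot)$ be the density of $\mathcal N(ru,1-r^2)$. The term of a permutation $\pi$ is at most
$$e^{2d}\int\prod_iP_r(u_i,u_{\pi(i)})\,e^{-u_i^2/2}\,du,$$
and the integral factors over cycles. In each cycle, keep just one factor $e^{-u_i^2/2}$. By the semigroup property, a cycle of length $j$ contributes at most
$$\int P_{r^j}(u,u)e^{-u^2/2}\,du\le(1-r^{2j})^{-1/2}\le 1/t .$$
Finally,
$$\frac1{k!}\sum_\pi t^{-\#\mathrm{cycles}(\pi)}=\prod_{j=1}^k\frac{j-1+1/t}j\le\frac{(d+1/t)^k}{k!}\le e^d\Big(1+\frac1{dt}\Big)^k.\qquad\square$$

**Lemma 2.** *Let $0<t<1$, $r=\sqrt{1-t^2}$ and $j_0\in\{1,3\}$. Let $(N_j,N_j')$ be independent standard Gaussian pairs with correlations $\varrho^j$, and put $\Lambda=\prod_{j\ge j_0}\ell_{r^j}(N_j,N_j')$.*

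*(a) If $|\varrho|<1$, then $\mathbb E\Lambda\le\Phi_\infty(|\varrho|)$.*

*(b) If $\varrho\ge r$, then $\operatorname{Var}\log\Lambda\le3/t^2$ and*
$$\mathbb E\log\Lambda\ge I(t):=-\tfrac12\sum_{j\ge j_0}\log(1-r^{2j}),$$
*with equality when $\varrho=r$. Moreover, $t^2I(t)\to\pi^2/12$ as $t\to0$.*

*Proof.* By (1), the series defining $\log\Lambda$ converges absolutely in $L^1$. The $j$-th factor has mean $(1-(r\varrho)^j)^{-1}$, so Fatou's lemma gives (a).

For (b), put $\alpha=r^j\le\beta=\varrho^j$. By (1), the logarithm of the $j$-th factor has the law of
$$-\tfrac12\log(1-\alpha^2)+\frac{\alpha(1+\beta)}{2(1+\alpha)}\xi^2-\frac{\alpha(1-\beta)}{2(1-\alpha)}\xi'^2,$$
with $\xi,\xi'$ independent standard normals. The last two terms have total mean $\alpha(\beta-\alpha)/(1-\alpha^2)\ge0$ and variance at most $3\alpha^2$. Sum over $j$ and use (3). Omitting $j=1,2$ changes $I(t)$ by only $O(\log(1/t))$. $\square$

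**Lemma 3.** *Fix $\kappa_1>\pi^2/12$. Let $(U_i,V_i)_{i\le k}$ be independent standard Gaussian pairs with correlation $r=\sqrt{1-t^2}$, and put*
$$\beta_k(t)=P\big(L_r(U,V)>e^{\kappa_1/t^2}\big).$$
*Then $\lim_{t\to0}\beta_k(t)=0$ for each $k$, and $\lim_{t\to0}\limsup_{k\to\infty}\beta_k(t)=0$.*

*Proof.* Let $\mathbb E_0$ refer to independent $U$ and $V$. By symmetry and (2),
$$\beta_k(t)=\mathbb E_0\big[L_r\mathbf 1\{L_r>e^{\kappa_1/t^2}\}\big],\qquad \mathbb E_0L_r^2=\Phi_k(r^2)\le t^{-2k}.$$
Hence $\beta_k(t)\le t^{-2k}e^{-\kappa_1/t^2}$, which proves the first claim.

For the second, we use the limit theorem for symmetric statistics [12]. As $k\to\infty$, any finite family of the variables $e_\lambda(U)$ converges jointly in law to the variables $\prod_je_{m_j(\lambda)}(N_j)$. Here $m_j(\lambda)$ counts the parts equal to $j$, and the $N_j$ are independent standard normals.

For fixed $r$, the tails of (2) are small in $L^2$, uniformly in $k$. Thus, under independence, $L_r$ converges in law to $\Lambda=\prod_{j\ge1}\ell_{r^j}(N_j,N_j')$; compare [11]. The $L^2$ bound $\Phi_\infty(r^2)$ gives uniform integrability, so
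$$\limsup_k\beta_k(t)\le\mathbb E_0\big[\Lambda\mathbf 1\{\Lambda\ge e^{\kappa_1/t^2}\}\big].$$
The variable $\Lambda$ is the likelihood ratio of the model $\varrho=r$ of Lemma 2 against independence. The right side is therefore the probability of $\{\log\Lambda\ge\kappa_1/t^2\}$ in that model. By Lemma 2(b) and Chebyshev's inequality, it is $O(t^2)$. $\square$

### A.2 Proof of Theorem 1

**Part (i).** Constants depend only on $A$, and we may assume that $d$ exceeds any such constant.

Write $F=(f_1,\dots,f_k)$. For $0\le\tau\le1$, let $Z$ be a uniformly shuffled copy of $F(X)+\sqrt\tau\,\xi$, with $\xi\sim\gamma_k$ independent. Let $\mu_{H,\tau}$ be the law of $(Z,Y)$ given $H$. Since $Q_H$ is the image of $\mu_{H,0}$ under a fixed map, it suffices to bound $\mathbb E\|\mu_{H,0}-\mathbb E\mu_{H,0}\|$. We first take $\tau>0$.

*Step 1: two moments.* Let $q_x$ be the density of $Z$ given $H$ and $X=x$. Its mean $n_x=\mathbb Eq_x$ is the density of $\mathcal N(m(x),s(x)^2+\tau)^{\otimes k}$. Put $\bar n=\mathbb En_X$ and
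$$u_x(z)=\frac{z-m(x)\mathbf 1}{\sqrt{s(x)^2+\tau}},\qquad \rho_\tau(x,x')=\frac{s(x)s(x')\rho(x,x')}{\sqrt{(s(x)^2+\tau)(s(x')^2+\tau)}} .$$
With independent noises at $x$ and $x'$, the unshuffled outputs form $k$ independent Gaussian pairs with correlation $\rho_\tau$. Averaging their joint density over both shuffles gives
$$\mathbb E[q_x(z)q_{x'}(z)]=n_x(z)n_{x'}(z)\,L_{\rho_\tau}(u_x(z),u_{x'}(z)).\tag{4}$$

*Step 2: truncation.* Let $R=d^A$, $B=d^3R^3$ and $\Theta=\{x:|m|+s+1/s\le R\}$. Call $(x,z)$ *good* if
$$x\in\Theta,\qquad|u_x(z)|^2\le4d,\qquad n_x(z)\le B\bar n(z).$$
We claim that $(X,Z)$ is good with probability at least $1-C/d$. Condition (C2) and a chi-square tail bound handle the first two requirements.

For the third we use a Shtarkov-type envelope. Given $x\in\Theta$, put $v=s(x)^2+\tau\in[R^{-2},2R^2]$. Choose a multiple $m_0$ of $1/(dR)$ within $1/(dR)$ of $m(x)$. Choose a power $v_0$ of $1+1/d$ with $1+1/d\le v_0/v\le(1+1/d)^2$. The density ratio of $\mathcal N(m(x),v)$ to $\mathcal N(m_0,v_0)$ is at most
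$$\sqrt{v_0/v}\,\exp\Big(\frac{(m(x)-m_0)^2}{2(v_0-v)}\Big)\le e^{3/(2d)} .$$
There are at most $Cd^2R^3$ such pairs $(m_0,v_0)$, and $k\le d$. Hence some function $n^*$ with $\int n^*\le Cd^2R^3$ dominates every $n_x$ with $x\in\Theta$. It follows that
$$P\big(X\in\Theta,\ n_X(Z)>B\bar n(Z)\big)\le\int\bar n\,\mathbf 1\{n^*>B\bar n\}\le\frac1B\int n^*\le\frac Cd .$$

*Step 3: the second moment.* Let $\iota(x,z)$ be the indicator of a good pair; it does not depend on $H$. Remove the bad pairs from both $\mu_{H,\tau}$ and its mean, and apply Cauchy–Schwarz with weight $\bar n$. Use (4), Lemma 1(a), the symmetry between $X$ and $X'$, and $p_xp_{x'}+(1-p_x)(1-p_{x'})\le1$. This yields
$$\mathbb E\|\mu_{H,\tau}-\mathbb E\mu_{H,\tau}\|\le C/d+\sqrt{2V},\tag{5}$$
where
$$V=\int\mathbb E_{X,X'}\Big[\iota(X,z)\iota(X',z)\frac{n_X(z)n_{X'}(z)}{\bar n(z)}\big(D_{|\rho_\tau|}(u_X(z))-1\big)\Big]dz .$$

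Set $\varepsilon=\sqrt{A\log(Bd)/d}$. Where $|\rho_\tau|\le\varepsilon$, replace $D_{|\rho_\tau|}$ by $D_\varepsilon$, drop the indicators and use $\mathbb En_{X'}=\bar n$. Elsewhere, use $n_{X'}\le B\bar n$. Since $u_x$ is standard Gaussian under $n_x$,
$$V\le\Phi_k(\varepsilon)-1+B\,\mathbb E\big[\widetilde\Phi(|\rho_\tau|)\,\mathbf 1\{X,X'\in\Theta,\ |\rho_\tau|>\varepsilon\}\big].\tag{6}$$
By (3), $\Phi_k(\varepsilon)-1\le C\varepsilon$.

Because $|\rho_\tau|\le|\rho|$, condition (C1) also holds for $\rho_\tau$. Put $t=\sqrt{1-\rho_\tau^2}$, $t_0=1/(2e^4A)$ and $t_j=2^{-j}t_0$. On $\{t>t_0\}$ we have $\widetilde\Phi\le C$ by Lemma 1(a) and (3). This region contributes at most $CBe^{-d\varepsilon^2/A}=C/d$ to (6).

By Lemma 1(b) and $2/d\le t_0$, the shell $\{t_{j+1}<t\le t_j\}$ contributes to the expectation in (6) at most
$$(At_j)^de^{3d}\Big(1+\frac2{dt_j}\Big)^k=(e^3A)^d\,t_j^{d-k}\Big(t_j+\frac2d\Big)^k\le e^{-d}\,2^{-j(d-k)} .\tag{7}$$

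If $k<d$, these terms sum to at most $2e^{-d}$. Then (5) is at most $C\sqrt\varepsilon$, uniformly in $\tau$. As $\tau\to0$, both $\mu_{H,\tau}$ and its mean converge weakly. Lower semicontinuity of the norm and Fatou's lemma give the first bound of (i).

*Step 4: the case $k=d$.* Take $\tau=e^{-d^3}$. For $X,X'\in\Theta$ we have $t^2\ge\tau/(2R^2)$, so only $O(d^3)$ shells occur. By (7), the bound (5) is again at most $C\sqrt\varepsilon$. It remains to show
$$\mathbb E\|\mu_{H,\tau}-\mu_{H,0}\|\le3/d,\tag{8}$$
which by convexity also bounds the distance between the means. We use the localized integration by parts familiar from Malliavin calculus.

Let $J(x)$ be the Jacobian matrix of $F$. Its rows are independent Gaussian vectors with covariance at least $e^{-Ad}I$. Each row lies within $e^{-Ad/2}d^{-2}$ of the span of the previous rows with probability at most $d^{-2}$. Hence
$$P(|\det J(X)|<\delta_0)\le1/d,\qquad \delta_0=e^{-Ad^2/2}d^{-2d}.$$

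Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that vanishes on $[-\frac12,\frac12]$ and equals one outside $(-1,1)$. Put $\chi=\chi_0(\det J/\delta_0)$, and let $\nu_y$ be the image of $\chi\pi_y\,dx$ under $F$.

For $v\in\mathbb R^d$, the field $\zeta=\chi J^{-1}v$ is $C^1$. By Cramer's rule, $|\zeta|+|\operatorname{div}\zeta|$ is bounded by $C|v|\delta_0^{-2}$ times a sum of at most $e^{Cd\log d}$ absolute monomials. These have degree at most $2d$ in the first and second derivatives of $F$. Hölder's inequality, Gaussian moment bounds and (C3) give
$$\mathbb E\int\big(|\pi_y\zeta|+|\operatorname{div}(\pi_y\zeta)|\big)\le|v|e^{Cd^2}.$$

For smooth compactly supported $\phi$, integration by parts is therefore justified and gives
$$\int v\cdot\nabla\phi\,d\nu_y=\int\pi_y\,\zeta\cdot\nabla(\phi\circ F)=-\int(\phi\circ F)\operatorname{div}(\pi_y\zeta).$$
Apply this to translates of $\phi$ and integrate along the segment from $0$ to $v$. Translating $\nu_y$ by $v$ thus changes it by at most $\int|\operatorname{div}(\pi_y\zeta)|$ in norm.

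Now take $v=\sqrt\tau\,\xi$. Shuffling contracts the norm, and the mass removed by $\chi$ has mean at most $1/d$. The left side of (8) is therefore at most $2/d+2\sqrt{\tau d}\,e^{Cd^2}\le3/d$.

*Step 5: the TECE.* Extend $\eta$ to all distributions on $[0,1]$ with the same Lipschitz constant. Under $\bar Q_k$, the cloud $\Psi$ is the empirical measure of $k$ draws from $\Pi(X)$. Hence $P(Y=1\mid\Psi)$ is the $L^2$ projection of $\eta(\Pi(X))$ onto functions of $\Psi$.

Writing $W_1$ as the $L^1$ distance between distribution functions gives $\mathbb EW_1(\Psi,\Pi(X))^2\le1/(4k)$. Consequently,
$$\big\|P(Y=1\mid\Psi)-\eta(\Pi(X))\big\|_2\le\frac{L_0}{2\sqrt k},\qquad\|\Delta_\Psi-\Delta(X)\|_2\le\frac1{2\sqrt k}.$$
Thus $|T(\bar Q_k)-\mathrm{TECE}(\Pi)|\le(L_0+1)/\sqrt k$, and Property 1 completes (i).

**Part (ii).** This is the covering argument behind Bulinskaya's lemma. Fix $x$ and a permutation $\pi$. Given $F(x)$, the coordinates of $F(x')$ are independent Gaussians of variance
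$$v(x')=s(x')^2(1-\rho(x,x')^2),$$
which is positive for $x'\ne x$. The set $K_n=\{x':|x'|\le n,\ v(x')\ge1/n\}$ contains a $\delta$-net of $O(\delta^{-d})$ points.

Suppose that $F$ is $M$-Lipschitz on the ball of radius $n$ and that $F(x')=\pi F(x)$ for some $x'\in K_n$. Then $F$ is within $M\delta$ of $\pi F(x)$ at some net point. This has probability $O(\delta^{k-d})$, which tends to zero with $\delta$. Taking a union over $n$, integer $M$ and $\pi$, almost surely no other input has the same cloud as $x$.

By continuity of $F$, the collision event is jointly measurable in $(H,x)$. Fubini's theorem shows that $\Pi_H$ is almost surely injective on a Borel set of full $P_X$-measure. Its inverse there is measurable by the Lusin–Souslin theorem. Hence $\mathcal R(\Pi_H(X))=\mathcal R(X)$. $\square$

### A.3 Proof of Theorem 2

**Part (i).** For $j\ge3$ and unit vectors $c$, let $G_j(c)=\langle w^{(j)},c^{\otimes j}\rangle$. The $w^{(j)}$ are independent standard Gaussian arrays, independent of $(X,Y)$, and generate a $\sigma$-field $\mathcal G$. Put $y_j=G_j(\psi(X))$.

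*Step 1: a Gaussian limit inside the cloud.* Standardize the logits of $\Pi_H(x)$ by their empirical mean and standard deviation, obtaining $\tilde g_i(x)$. This removes $m(x)$ and $s(x)$. Define
$$S_j(x)=k^{-1/2}\sum_ie_j(\tilde g_i(x)),$$
which is a function of the cloud.

For fixed $x$, we have $\tilde g_i=g_i+\alpha g_i+\beta$ with $\alpha,\beta=O_P(k^{-1/2})$. For $j\ge3$ and $N$ standard normal, $\mathbb Ee_j'(N)=\mathbb E[Ne_j'(N)]=0$. Expanding the polynomial $e_j$ therefore gives
$$S_j(x)=k^{-1/2}\sum_ie_j(g_i(x))+o_P(1).$$
By the central limit theorem, $S=(S_3,\dots,S_n)$ converges in finite-dimensional distributions to $(G_j\circ\psi)_{3\le j\le n}$.

Let $(a_i)$ be a sequence of continuous maps $\mathbb R^{n-2}\to[0,1]$, dense for locally uniform convergence. Consider the bounded variables $\mathbb E[(Y-a_i(S(X)))^2\mid H]$. Each joint moment is an expectation over finitely many independent test points, so it converges to its Gaussian counterpart. These variables therefore converge jointly in law.

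Each of them is at least $\mathcal R(\Pi_H(X))$. Take the minimum over $i\le I$, let $k\to\infty$, and then let $I\to\infty$. We obtain
$$\limsup_k\mathbb E\,\mathcal R(\Pi_H(X))\le\mathbb E\operatorname{Var}(Y\mid\mathcal G,y_3,\dots,y_n).\tag{9}$$

*Step 2: decoding.* We show that $\mathcal G$ and $(y_j)_{j\ge3}$ determine $X$, using the threshold decoder of channel coding.

Choose an admissible $\kappa<\pi^2/12$ and concatenate the covers for $\varepsilon=2^{-l}$, $l\ge1$. This gives a sequence of balls with $\sum_ne^{-\kappa/t_n^2}<\infty$, such that $\psi(X)$ almost surely lies in infinitely many of them. In particular, $t_n\to0$.

Discard the balls that have $t_n\ge1$ or miss the unit sphere. Let $c_n$ be the normalized centre of ball $n$, and put $r_n=\sqrt{1-t_n^2}$. If that ball contains $\psi(x)$, then $\langle c_n,\psi(x)\rangle\ge r_n$. Say that $n$ *passes* if
$$\prod_{j\ge3}\ell_{r_n^j}\big(y_j,G_j(c_n)\big)\ge e^{\kappa/t_n^2}.$$

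Condition on $X=x$. Lemma 2 applies with $\varrho=\langle c_n,\psi(x)\rangle$.

- If ball $n$ contains $\psi(x)$, it passes with probability $1-O(t_n^2)$, by Chebyshev's inequality. Thus infinitely many indices pass, almost surely.
- If $|\varrho|\le1-\varepsilon$, it passes with probability at most $\Phi_\infty(1-\varepsilon)e^{-\kappa/t_n^2}$, by Markov's inequality. By Borel–Cantelli, only finitely many such indices pass.

Hence $c_n\otimes c_n\to\psi(X)\otimes\psi(X)$ along the passing indices, which determines $\psi(X)$ up to sign. Since $G_3$ is odd and $y_3\ne0$ almost surely, the sign is determined too. The map $\psi$ is Borel and injective, so $X$ is measurably recovered.

By martingale convergence, the right side of (9) tends to $\mathbb E\operatorname{Var}(Y\mid X)$ as $n\to\infty$. Thus the nonnegative difference $\mathrm{ER}(\Pi_H)-\mathrm{TECE}(\Pi_H)$ tends to zero in mean. Also, $\mathrm{ER}(\Pi_H)\to\mathbb E(p_X-\Delta(X))^2$ in $L^1$, because $\mathbb E(\Delta_H(X)-\Delta(X))^2\le1/(4k)$.

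*Step 3: continuous members.* If $f$ has continuous paths, then $m$ and $s$ are continuous, and so are the paths of $g$. By Sudakov's theorem [13, Corollary 3.19], a centred Gaussian process with continuous paths on a compact metric space satisfies $t^2\log N(t)\to0$, where $N(t)$ is the covering number in its $L^2$ metric. Since $P_X$ is tight, $\kappa^*=0$.

**Part (ii).** Fix $\pi^2/12<\kappa_1<\kappa_2<\kappa_0$. Choose $\varepsilon\in(0,\frac12)$ and an integer $n$ with $4\sqrt\varepsilon+2/n\le\delta$.

*Step 1: scales.* Put $t_l=1$ for $l\le0$, and $k_0=b_0=0$. By Lemma 3 we can choose inductively $t_l<t_{l-1}/2$, and then $k_l>k_{l-1}$, with the following properties. The integer $b_l=\lfloor\kappa_2/(t_l^2\log2)\rfloor$ exceeds $b_{l-1}$, and
$$2^{-b_l}e^{\kappa_1/t_l^2}\le\varepsilon2^{-l},\qquad\beta_k(t_l)\le\varepsilon2^{-l}\ \text{ whenever }k\notin(k_{l-1},k_l].\tag{10}$$
For each $k$, exactly one level $l$ is exceptional in (10).

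*Step 2: the model.* Let $X=(i,\omega)$ be uniform on $\{1,\dots,n\}\times\{0,1\}^{\mathbb N}$, and let $Y=\omega_1$. Take $m=0$, $s=1$ and
$$g(i,\omega)=\sum_{l\ge1,\ l\equiv i\ (\mathrm{mod}\ n)}\sqrt{t_{l-n}^2-t_l^2}\;w_{l,\,\omega_1\dots\omega_{b_l}},$$
with independent standard normal weights. Thus the levels are dealt out among $n$ independent trees.

The variances telescope to one, and distinct inputs have correlation in $[0,1)$. The law $\Pi(x)$ is constant with mean $\frac12$. Hence $\Pi$ is epistemically calibrated and has excess risk $\frac14$.

For each $l\equiv i$, the features of tree $i$ are covered by $2^{b_l}\le e^{\kappa_2/t_l^2}$ balls of radius $t_l$. Therefore $\kappa^*\le\kappa_0$.

*Step 3: one tree.* Fix $k$. Condition on $Y=y$ and on a tree $i$ that does not contain the exceptional level. All levels below belong to this tree. Let $Z$ be the shuffled vector of logits, and put $r_l=\sqrt{1-t_l^2}$.

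For a word $v$ of length $b_l$, let $r_l\Gamma_v\in\mathbb R^k$ collect the members' partial sums through level $l$. Given the weights through that level, $Z$ has density
$$M_l(z)=2^{1-b_l}\sum_{v:\,v_1=y}L_{r_l}(z,\Gamma_v)$$
with respect to $\gamma_k$. Along each branch, $L_{r_l}(z,\Gamma_v)$ is a mean-one martingale in $l$, since it is a conditional density.

We use the spine method [14]. Let $\mathcal S$ be generated by $X$, $Z$ and the weights on the branch of $X$. Put $\mathcal L_l=L_{r_l}(Z,\Gamma_{\omega_1\dots\omega_{b_l}})$. If a word $v$ last agrees with $X$ at level $l'$, the martingale property gives
$$\mathbb E[L_{r_l}(Z,\Gamma_v)\mid\mathcal S]=\mathcal L_{l'} .$$
If it agrees at no level, this expectation is one. The fraction of words agreeing at level $l'$ is $2^{1-b_{l'}}$, so
$$\mathbb E[M_l(Z)\mid\mathcal S]\le1+\sum_{l'\le l}2^{1-b_{l'}}\mathcal L_{l'} .$$
Each $\mathcal L_{l'}$ has the law considered in Lemma 3. By (10), the right side is at most $1+2\varepsilon$ with probability at least $1-\varepsilon$.

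Let $\mathbb E_0$ refer to $Z\sim\gamma_k$ independent of the weights. A change of measure and conditional Jensen give
$$\mathbb E_0\sqrt{M_l}=\mathbb E\,M_l^{-1/2}\ge(1-\varepsilon)(1+2\varepsilon)^{-1/2}\ge1-2\varepsilon .$$
Factoring $M_l-1=(\sqrt{M_l}-1)(\sqrt{M_l}+1)$ and applying Cauchy–Schwarz, we get $\mathbb E_0|M_l-1|\le4\sqrt\varepsilon$.

By martingale convergence, $M_l\gamma_k$ almost surely converges weakly to the law of $Z$ given $H$. By lower semicontinuity and Fatou's lemma, that law has expected distance at most $4\sqrt\varepsilon$ from $\gamma_k$.

*Step 4: all trees.* The exceptional tree has probability $1/n$. Averaging over trees and labels gives
$$\mathbb E\|Q_H-\bar Q_k\|\le4\sqrt\varepsilon+2/n\le\delta .$$
Under $\bar Q_k$ the label is fair and independent of the cloud, so $T(\bar Q_k)\le1/(4k)$. Property 1 concludes the proof. $\square$

### A.4 Proof of Theorem 3

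Constants depend only on $K$.

*The conditions.* We have $\psi(x)=\Sigma^{1/2}\bar x/|\Sigma^{1/2}\bar x|$. Distinct vectors $\bar x$ are never parallel, so $|\rho|<1$ off the diagonal. Conditions (C2) and (C3) follow from the Gaussian form of the data and the linearity of $f$.

For a unit vector $e$ depending only on $X$,
$$|\rho(X,X')|\le K\,|\langle e,\bar X'\rangle|\,/\,|\bar X'| .$$
The numerator has uniformly sub-Gaussian tails, and $P(|\bar X'|<\sqrt d/2)\le Ce^{-d/C}$. This proves the first bound in (C1).

For the second, note that $\sqrt{1-\rho^2}\ge K^{-1}\sin\angle(\bar X,\bar X')$. With respect to surface measure on $S^d$, the direction of $\bar X'$ has density
$$(\pi_0+\pi_1)(x)\,(1+|x|^2)^{(d+1)/2}\le(C\sqrt d)^d .$$
The directions whose angle with a given line has sine at most $Kt$ have area at most $(Ct/\sqrt d)^d$. Multiplying the two bounds proves (C1).

*Reduction.* We have $\mathrm{Br}_H=\mathrm{Br}+o_P(1)$, so only the risks $\mathcal R$ remain to be computed. If $P_E$ is the projection on a subspace $E$ determined by $H$, then
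$$\mathcal R(P_EX)=\mathcal B(|P_E\mu|^2).\tag{11}$$
The claims for $k\ge d+1$ follow from (11), Theorem 1(ii) and Property 1. Assume from now on that $k\le d$.

*Lower bound on the risk.* Let $G_\perp$ be the projection of $G$ on $\{\mu,\theta\}^\perp$, padded with a final zero, and let $s_\perp^2=G_\perp^\top\Sigma G_\perp$. The vector $\bar X-G_\perp$ is independent of $G_\perp$ and has norm $O_P(1)$. Hence
$$s(X)^2-s_\perp^2=O_P(1/d),\qquad s_\perp^2=\operatorname{tr}\Sigma+o_P(1),\qquad \operatorname{tr}\Sigma\in[1/K,2K].$$

Under $\bar Q_k$, the logits are $k$ draws from $\mathcal N(m(X),s(X)^2)$. Replacing $s(X)$ by $s_\perp$ costs $O_P(k/d^2)$ in conditional relative entropy, and therefore $o(1)$ in total variation. Since $s_\perp$ is independent of $(m(X),Y)$, the modified cloud cannot predict $Y$ better than $m(X)$ does. Theorem 1(i), Property 1 and (11) give
$$\mathcal R(\Pi_H(X))\ge\mathcal B(a)-o_P(1).$$

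*Upper bound on the risk.* Let $\bar\sigma(u)=\mathbb E\,\sigma(u+\sqrt{\operatorname{tr}\Sigma}\,N)$. Then $\Delta_H(X)=\bar\sigma(m(X))+o_P(1)$. The variable $m(X)$ is tight, and $\bar\sigma'$ is uniformly bounded below on compact sets. Thus
$$\bar\sigma^{-1}(\Delta_H(X))=m(X)+o_P(1).$$
Moreover, $P(Y=1\mid m(X))$ is a logistic function of $m(X)$ with bounded slope. Hence $\mathcal R(\Delta_H(X))\le\mathcal B(a)+o_P(1)$. Since $\mathcal R(\Pi_H(X))\le\mathcal R(\Delta_H(X))$, both equal $\mathcal B(a)+o_P(1)$.

*Ordered outputs.* Given $H$, the ordered outputs carry the same information as $P_EX$, where $E$ is spanned by the members' weight vectors without their intercepts. Suppose that $\Sigma$ is a multiple of the identity. An orthogonal recombination of the $k$ vectors shows that $E$ is spanned by their mean and by $k-1$ independent centred isotropic Gaussian vectors, independent of that mean.

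The mean is within $O_P(k^{-1/2})$ of $\theta$. Given the mean, the rest of $E$ is a uniform $(k-1)$-dimensional subspace of its orthogonal complement. Therefore
$$|P_E\mu|^2=a+(b-a)\,k/d+o_P(1),$$
and (11) gives the formula for $\mathrm{EECE}_\infty$. $\square$
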